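\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Corollary}{Corollary}[section]
\newenvironment{proof}{\noindent{\bf Proof.}\ }{\hfill\rule{5pt}{5pt}\par\medskip}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\V}{\mathcal V}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\DeclareMathOperator{\CT}{CT}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dlog}{dlog}

\begin{document}
\title{Essentially Nonnegative Tensors with the Same Dominant Eigenvalue under All Diagonal Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

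{\bf Abstract.} For an essentially nonnegative tensor $\A$, the dominant eigenvalue $\lambda(\A+\D)$ is a convex function of the diagonal tensor $\D$. We ask which tensors give the same function. Two essentially nonnegative tensors of the same dimension do so if and only if they have the same MacMahon coefficients; for matrices this means the same principal minors. For two tensors of the same order, taken symmetric in all indices but the first, we solve the problem explicitly when one of them has positive off-diagonal entries (a weaker condition suffices). They give the same function if and only if they are related by a diagonal similarity and a sequence of operations that we call block transpositions. This extends the cut-transpose theorem for positive matrices to every order. In dimension $n$, the function of such a tensor belongs to at most $(n-1)!$ diagonal similarity classes of that order, and this bound is attained in every order. There is only one class if the tensor is also symmetric, or if it has order three and a nonsingular slice.

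\medskip
{\bf Key words.} Essentially nonnegative tensor, dominant eigenvalue, inverse problem, diagonal similarity, principal minor, birational map.

{\bf AMS subject classifications.} 15A18, 15A29, 15A69, 14E05

\section{Introduction}

A real tensor $\A=(A_{i_1\cdots i_m})$ of order $m\ge2$ and dimension $n$ acts on vectors by
$$(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^nA_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$
A number $\lambda$ is an eigenvalue, with eigenvector $x\ne0$, if $(\A x^{m-1})_i=\lambda x_i^{m-1}$ for all $i$. Zhang, Qi and Luo \cite{zql} called $\A$ \emph{essentially nonnegative} when none of its off-diagonal entries is negative. Such a tensor has a real eigenvalue $\lambda(\A)$ of largest real part, its \emph{dominant eigenvalue}. They proved that $\lambda(\A+\D)$ is convex in the diagonal tensor $\D$, extending a theorem of Cohen \cite{cohen} for matrices. Friedland and Gaubert \cite{fg} later gave a Donsker--Varadhan formula for this function. We ask how much of $\A$ can be recovered from it.

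\begin{Definition}
Two essentially nonnegative tensors $\A$ and $\B$ of dimension $n$ are \emph{$\lambda$-equivalent}, written $\A\sim\B$, if
$$\lambda(\A+\diag(t))=\lambda(\B+\diag(t))\quad\text{for all }t\in\mathbb R^n.$$
Here $\diag(t)$ is the diagonal tensor of the appropriate order.
\end{Definition}

For matrices, $\lambda$-equivalence is equality of all corresponding principal minors; Delmas, Dronnier and Zitt \cite{ddz} prove the analogous statement for multiplication by diagonal matrices. Matrices with equal principal minors have a long history. Engel and Schneider \cite{es} treated the case in which one of them is symmetric. Hartfiel and Loewy \cite{hl} and Loewy \cite{loewy} showed that an irreducible matrix without cuts is determined up to diagonal similarity and transposition. Al Ahmadieh \cite{aa} used a partial transposition along a cut to construct further pairs. Chatterjee, Ghosh, Gurjar and Raj \cite{cggr} completed the picture by proving that these operations connect any two irreducible matrices with equal principal minors, over any field.

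For higher orders, Galuppi, Gesmundo, Turatti and Venturello \cite{ggtv} studied a different inverse problem, in which the datum is the characteristic polynomial. They proved finiteness results for symmetric tensors with $n=2$ or $m=n=3$. We know of no earlier work on $\lambda$-equivalence for $m\ge3$. The matrix proofs rest on adjugates and on the multilinearity of the determinant, and neither is available for tensors.

We give two answers. The first holds for all essentially nonnegative tensors: $\A\sim\B$ if and only if each product of the quotients $(\A x^{m-1})_i/x_i^{m-1}$ has the same constant term as the corresponding product for $\B$ (Theorem \ref{thm:ct}). The second holds for a class that we call \emph{full}, which contains every tensor with positive off-diagonal entries. If $\A$ is full, then the tensors of the same order that are $\lambda$-equivalent to $\A$ are exactly those obtained from it by block transpositions and a diagonal similarity (Theorem \ref{thm:main}). A block transposition applies when the variables fall into at least three groups that interact only through a linear network. It transposes the network and leaves the nonlinear structure inside each group unchanged. No genericity is assumed. We deduce an exact criterion for a full tensor to be determined up to diagonal similarity, and the sharp bound $(n-1)!$ on the number of classes. For $m=2$, the classification is essentially the positive case of the theorem of \cite{cggr}.

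The main step is a reduction from a full tensor to a linear space of matrices (Theorem \ref{thm:lin}). We show that the positive eigenvectors of $\A+\D$ and $\B+\D$ are related by a birational map which preserves the invariant volume form of a torus, and we determine the hypersurfaces that such a map can contract. Some of the tools are borrowed. Invariance of constant terms under volume-preserving maps is familiar from mutations of Laurent polynomials \cite{acgk}. Sorting divisors by the order of the volume form is standard for log Calabi--Yau varieties \cite{ghk}. Our matrix argument uses Loewy's theorem and an induction along a minimal cut, an idea taken from \cite{cggr}.

Section 2 collects preliminary facts and defines block transpositions. The criterion by constant terms is proved in Section 3, and the reduction to matrices in Section 4. Section 5 contains the classification, its corollaries and some examples. Section 6 says what remains open.

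\section{Preliminaries and block transpositions}

Put $d=m-1$ and $[n]=\{1,\ldots,n\}$. The vector $\A x^d$ does not change when $\A$ is symmetrized in its last $d$ indices. Hence \emph{all tensors below are essentially nonnegative and symmetric in all indices but the first}. Such a tensor is the same thing as its list of forms $f_i$, where
$$f_i(x)=(\A x^d)_i,\qquad g_i(x)=f_i(x)/x_i^d,\qquad g=(g_1,\ldots,g_n).$$
We write $f_i^\A$ and $g_i^\A$ when necessary. Each $g_i$ is a Laurent polynomial whose nonconstant terms have positive coefficients. Its exponent vectors lie in $L=\{\alpha\in\ZZ^n:\sum_j\alpha_j=0\}$. Let $L_\A\subseteq L$ be the group generated by the exponents of $g_1,\ldots,g_n$.

Draw an arc from $i$ to $j\ne i$ if $f_i$ involves $x_j$. The tensor is \emph{weakly irreducible} if this digraph is strongly connected, which includes the case $n=1$. For nonempty $S\subseteq[n]$, the principal subtensor $\A[S]$ is given by the forms $f_i$, $i\in S$, with all variables outside $S$ set to zero. The following version of the Perron--Frobenius theorem results from \cite[Theorem 3]{fg} after a shift of the diagonal, as in \cite{zql}.

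\begin{Theorem}\label{thm:pf}
The eigenvalue $\lambda(\A)$ has a nonnegative eigenvector, and
\begin{equation}\label{cw}
\lambda(\A)=\inf_{x>0}\max_ig_i(x).
\end{equation}
An eigenvalue with a positive eigenvector equals $\lambda(\A)$. If $\A$ is weakly irreducible, then it has a positive eigenvector.
\end{Theorem}

The next two lemmas consist mostly of known facts; compare \cite{fhb,hhq,ksb}. We prove them in the form that we need.

\begin{Lemma}\label{lem:max}
Let $\A$ be weakly irreducible, $n\ge2$, and $u>0$.

{\rm(a)} If $x\ge0$ is not a multiple of $u$, then $x_i>0$ and $g_i(x)<g_i(u)$ for some $i$.

{\rm(b)} If $\mu\in\mathbb R^n$ is not a constant vector, then $\langle\mu,\alpha\rangle<0$ for some exponent $\alpha$ of some $g_i$. In particular, $L_\A$ has rank $n-1$.

{\rm(c)} If $y\in(\CC^*)^n$ and $g(y)=g(u)$, then $y^\alpha=u^\alpha$ for all $\alpha\in L_\A$.
\end{Lemma}
\begin{proof}
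Some index $i$ maximizing $x_i/u_i$ has an arc to an index that does not. Then $x^\alpha\le u^\alpha$ for all exponents of $g_i$, strictly for one of them. This proves (a). The same choice with $\mu_i$ in place of $x_i/u_i$ proves (b). In (c), the triangle inequality for the nonconstant terms gives $g_i(u)\le g_i(|y|)$ for all $i$. By (a), $|y|$ is a multiple of $u$. Equality in the triangle inequality now forces $y^\alpha=u^\alpha$ for every exponent $\alpha$.
\end{proof}

Let $\CT$ denote the constant term of a Laurent polynomial. We call
$$\kappa_\A(k)=\CT\big(g_1^{k_1}\cdots g_n^{k_n}\big),\qquad k\in\ZZ_{\ge0}^n,$$
the \emph{MacMahon coefficients} of $\A$. For any complex matrix $M$, with $g_i=(Mx)_i/x_i$, MacMahon's master theorem \cite{mac} states that
\begin{equation}\label{mmt}
\sum_k\kappa_M(k)\,t^k=\frac1{\det(I-\diag(t)M)}.
\end{equation}
Thus two matrices have the same MacMahon coefficients exactly when they have the same principal minors.

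\begin{Lemma}\label{lem:sub}
{\rm(a)} We have $\lambda(\A[S])\le\lambda(\A)$. The inequality is strict for all nonempty $S\ne[n]$ if and only if $\A$ is weakly irreducible.

{\rm(b)} The maximal sets $S_1,\ldots,S_r$ for which $\A[S_j]$ is weakly irreducible partition $[n]$, and
$$\lambda(\A)=\max_j\lambda(\A[S_j]),\qquad \kappa_\A(k)=\prod_j\kappa_{\A[S_j]}(k_{S_j}).$$

{\rm(c)} If $\A\sim\B$, then $\A[S]\sim\B[S]$ for all $S$. Hence $\A[S]$ is weakly irreducible if and only if $\B[S]$ is.
\end{Lemma}
\begin{proof}
The inequality follows from (\ref{cw}). If $\A$ is weakly irreducible, strictness follows from Lemma \ref{lem:max}(a), with $u$ a positive eigenvector of $\A$ and $x$ a nonnegative eigenvector for $\lambda(\A[S])$ extended by zeros.

Otherwise there is a partition $[n]=S\cup T$ into nonempty sets with no arc from $S$ to $T$. An eigenvector $x$ of $\A$ restricts to one of $\A[S]$ if $x_S\ne0$, and to one of $\A[T]$ if $x_S=0$. So $\lambda(\A)=\max\{\lambda(\A[S]),\lambda(\A[T])\}$. Grade Laurent polynomials by total degree in $x_S$. For $i\in S$, $g_i=g_i^{\A[S]}$ has degree zero. For $i\in T$, $g_i$ is $g_i^{\A[T]}$ plus terms of positive degree. So $\kappa_\A(k)=\kappa_{\A[S]}(k_S)\kappa_{\A[T]}(k_T)$. The index set of any weakly irreducible principal subtensor lies in $S$ or in $T$. This completes (a), and (b) follows by induction.

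For (c), subtract $\tau$ from the diagonal entries of $\A+\D$ outside $S$ and let $\tau\to\infty$. The dominant eigenvalue decreases to a limit $\lambda_\infty\ge\lambda((\A+\D)[S])$. The eigenvalue equations show that the components outside $S$ of a unit eigenvector tend to zero. So $\lambda_\infty$ is an eigenvalue of $(\A+\D)[S]$, and therefore equals $\lambda((\A+\D)[S])$. The same holds for $\B$, which gives $\A[S]\sim\B[S]$. The last assertion follows from (a).
\end{proof}

We now describe two operations that preserve $\lambda$-equivalence. For a matrix $C=(c_{ij})$ with positive entries, define $C*\A$ by
$$f_i^{C*\A}(x)=f_i^\A(c_{i1}x_1,\ldots,c_{in}x_n).$$
It has the same sign pattern as $\A$. If $c_{ij}=t_j/t_i$ for some $t>0$, then $C*\A$ is \emph{diagonally similar} to $\A$, and $C*\A\sim\A$ by (\ref{cw}).

\begin{Definition}
A \emph{block structure} of $\A$ consists of a partition $[n]=X_1\cup\cdots\cup X_s$ with $s\ge3$, linear forms $w_a$ in $x_{X_a}$ with positive coefficients, and numbers $Q_{ab}>0$ for $a\ne b$, such that
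$$f_i(x)=F_i\Big(x_{X_a},\ \sum_{b\ne a}Q_{ab}w_b(x)\Big),\qquad i\in X_a,$$
for some forms $F_i$ of degree $d$. The corresponding \emph{block transposition} replaces each $Q_{ab}$ by $Q_{ba}$ and keeps the $F_i$ and $w_a$.
\end{Definition}

The result of a block transposition is $\widetilde\A=\widetilde C*\A$, where
\begin{equation}\label{ctilde}
\tilde c_{ij}=Q_{ba}/Q_{ab}\quad(i\in X_a,\ j\in X_b,\ a\ne b),\qquad \tilde c_{ij}=1\quad(i,j\in X_a).
\end{equation}
For a positive matrix, singleton blocks give the usual transpose, and one larger block together with singletons gives the cut-transpose of \cite{aa,cggr}.

\begin{Proposition}\label{prop:bt}
If $\widetilde\A$ is a block transpose of $\A$, then $\widetilde\A\sim\A$.
\end{Proposition}
\begin{proof}
Set $Q_{aa}=0$. Given $x>0$, put $w=(w_a(x))_a$ and $\tau_a=(Qw)_a/w_a$. The irreducible matrix $Q-\diag(\tau)$ has the positive null vector $w$, so its transpose has a positive null vector $w'$. Define $y>0$ by $y_{X_a}=(w_a'/w_a)x_{X_a}$. Then $w_a(y)=w_a'$ and
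$$\big(y_{X_a},(Q^Tw')_a\big)=\frac{w_a'}{w_a}\big(x_{X_a},(Qw)_a\big).$$
By homogeneity, $g^{\widetilde\A}(y)=g^\A(x)$. Since the roles of the tensors can be exchanged, $g^\A$ and $g^{\widetilde\A}$ take the same values on positive vectors. Now use (\ref{cw}).
\end{proof}

\section{The dominant eigenvalue and the MacMahon coefficients}

We first express the spectral radius through constant terms.

\begin{Proposition}\label{prop:rho}
If $\A$ is nonnegative, then, with $p$ ranging over probability vectors,
$$\lambda(\A)=\max_p\ \limsup_{N\to\infty}\Big(\CT\,\big(\textstyle\sum_ip_ig_i\big)^N\Big)^{1/N}.$$
\end{Proposition}
\begin{proof}
Write $h=\sum_ip_ig_i=\sum_\alpha h_\alpha x^\alpha$. For $x>0$ we have $\CT h^N\le h(x)^N\le(\max_ig_i(x))^N$, so the upper limit is at most $\lambda(\A)$.

To find a $p$ giving equality, we may assume by Lemma \ref{lem:sub}(b) that $\A$ is weakly irreducible, and also that $n\ge2$. Let $u$ be a positive eigenvector. The matrix $J_{ij}=u_j\partial_jg_i(u)$ has nonnegative off-diagonal entries and zero row sums, so $p^TJ=0$ for some probability vector $p$. For this $p$, the numbers $\pi_\alpha=h_\alpha u^\alpha/\lambda(\A)$ form a probability distribution on $L$ with mean zero. These are rational linear conditions, so $\pi$ is a limit of rational distributions $\pi'$ with the same support and mean zero. When $N\pi'$ is integral,
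$$\CT h^N\ge\lambda(\A)^N\,N!\prod_\alpha\frac{\pi_\alpha^{N\pi'_\alpha}}{(N\pi'_\alpha)!}.$$
By Stirling's formula, the $N$th root of the right side tends to $\lambda(\A)\prod_\alpha(\pi_\alpha/\pi'_\alpha)^{\pi'_\alpha}$. Let $\pi'\to\pi$.
\end{proof}

The converse direction uses valuations. Let $K$ be the function field of a complex variety of dimension $r$. By a \emph{divisor} of $K$ we mean the order of vanishing $v$ along an irreducible hypersurface $Z$ in a smooth variety with function field $K$. The order $v(\eta)$ of a rational $r$-form along $Z$ depends only on $v$. If $v(h)\ge0$, the restriction $\bar h$ of $h$ to $Z$ is called its \emph{residue}. We say that $v$ is \emph{monomial} in $h_1,\ldots,h_r$ if
$$v\Big(\sum_\alpha c_\alpha h^\alpha\Big)=\min\{v(h^\alpha):c_\alpha\ne0\}$$
for every Laurent polynomial with complex coefficients.

\begin{Lemma}\label{lem:res}
Let $\eta=\dlog h_1\wedge\cdots\wedge\dlog h_r\ne0$, and let $v$ be a divisor. Then $v(\eta)\ge-1$. If $v(\eta)=-1$, then $v$ is monomial in $h_1,\ldots,h_r$, and the $v(h_i)$ are not all zero.
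\end{Lemma}
\begin{proof}
After a monomial substitution from $GL_r(\ZZ)$, we may assume $v(h_2)=\cdots=v(h_r)=0$. Then $\eta$ has at most a simple pole, with Poincar\'e residue $v(h_1)\dlog\bar h_2\wedge\cdots\wedge\dlog\bar h_r$. If this is nonzero, then $v(h_1)\ne0$ and $\bar h_2,\ldots,\bar h_r$ are algebraically independent. So terms of least value cannot cancel.
\end{proof}

For weakly irreducible $\A$, let $R_\A$ be the $\CC$-algebra spanned by the $x^\alpha$ with $\alpha\in L_\A$. It is the coordinate ring of a torus $\TT_\A$ of dimension $n-1$, a quotient of $(\CC^*)^n$. The images of positive vectors, which we call \emph{positive points}, are Zariski dense in it. Let $\omega_\A$ be the wedge product of the $\dlog x^\alpha$ over a basis of $L_\A$. This form has no zeros or poles on $\TT_\A$.

Each surjective homomorphism $\mu:L_\A\to\ZZ$ defines a monomial divisor $v_\mu$ with $v_\mu(x^\alpha)=\mu(\alpha)$ and $v_\mu(\omega_\A)=-1$. Indeed, in a suitable basis it is the order along $\{0\}\times(\CC^*)^{n-2}$ in $\CC\times(\CC^*)^{n-2}$. From now on, the variables of a second tensor $\B$ are called $y$.

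\begin{Lemma}\label{lem:bir}
Let $\A\sim\B$ be weakly irreducible, with $n\ge2$.

{\rm(a)} There is a birational map $\phi:\TT_\B\dashrightarrow\TT_\A$ with $g^\A\circ\phi=g^\B$. Where defined, it sends positive points to positive points.

Use $\phi$ to identify both function fields with one field $K$, so that $g_i^\A=g_i^\B=g_i$.

{\rm(b)} The form $\omega_\B$ is a nonzero constant multiple of $\omega_\A$.

{\rm(c)} Every $h\in R_\A\cap R_\B$ has the same constant term in $x$ as in $y$.
\end{Lemma}
\begin{proof}
(a) By Theorem \ref{thm:pf},
$$\{g^\A(u):u>0\}=\{t\in\mathbb R^n:\lambda(\A-\diag(t))=0\}.$$
This set is the same for $\B$. Let $H$ be its Zariski closure. By Lemma \ref{lem:max}(c), the fiber of the dominant morphism $g^\A:\TT_\A\to H$ through any positive point is that single point. So the morphism is generically finite of degree one, that is, birational. The same holds for $g^\B$, and we put $\phi=(g^\A)^{-1}\circ g^\B$. The description of the fibers also gives the assertion on positive points.

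(b) Let $v$ be the order along an irreducible hypersurface of $\TT_\A$. Then $v(g_i)\ge0$ for all $i$. If $v(\omega_\B)<0$, Lemma \ref{lem:res} shows that $v$ is monomial on $R_\B$ with nonzero weight. Lemma \ref{lem:max}(b) then gives $v(g_i)<0$ for some $i$, a contradiction. Hence $h=\omega_\B/\omega_\A$ has no poles on $\TT_\A$, and $h\in R_\A$. If $h$ were not constant, some $v_\mu$ would satisfy $v_\mu(h)<0$. Then $v_\mu(\omega_\B)\le-2$, contrary to Lemma \ref{lem:res}.

(c) The form $x^\alpha\omega_\A$ is exact for $\alpha\ne0$, and so is $y^\alpha\omega_\B$. By (b), $(\CT_xh-\CT_yh)\,\omega_\A$ is therefore the differential of a rational form. That form is regular on $\TT_\A$ outside the zeros of some $P\in R_\A\setminus\{0\}$. Choose a coset of the maximal compact subgroup of $\TT_\A$ on which one term of $P$, a vertex of its Newton polytope, exceeds the sum of the others in modulus. The coset avoids the zeros of $P$, and the integral of $\omega_\A$ over it is $\pm(2\pi\sqrt{-1})^{n-1}$. Stokes' theorem gives $\CT_xh=\CT_yh$.
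\end{proof}

\begin{Theorem}\label{thm:ct}
Let $\A$ and $\B$ be essentially nonnegative tensors of dimension $n$ and of any orders. Then $\A\sim\B$ if and only if $\kappa_\A(k)=\kappa_\B(k)$ for all $k\in\ZZ^n_{\ge0}$.
\end{Theorem}
\begin{proof}
Let $\A\sim\B$. By Lemma \ref{lem:sub}(b) and (c), we may assume that both are weakly irreducible. If $n=1$, then $g_1$ is the constant $\lambda(\A)$. If $n\ge2$, apply Lemma \ref{lem:bir}(c) to $g_1^{k_1}\cdots g_n^{k_n}$.

Conversely, let the coefficients agree. Then $\CT P(g^\A)=\CT P(g^\B)$ for every polynomial $P$. Adding $\diag(t)$ replaces $g$ by $g+t$, so Proposition \ref{prop:rho} gives $\lambda(\A+\diag(t))=\lambda(\B+\diag(t))$ whenever both tensors are nonnegative. Adding a constant to all $t_i$ adds it to both sides, which gives the general case.
\end{proof}

\section{Reduction to a linear space of matrices}

The explicit classification concerns the following tensors.

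\begin{Definition}
An essentially nonnegative tensor $\A$ with $n\ge2$ is \emph{full} if $A_{ij\cdots j}>0$ for all $i\ne j$, and $L_\A=L$.
\end{Definition}

The first condition is the weak positivity of Zhang, Qi and Xu \cite{zqx}, and it implies weak irreducibility. The second holds, for example, if $A_{1\cdots1j}>0$ for all $j\ne1$. So every tensor with $n\ge2$ and positive off-diagonal entries is full.

Let $V_i$ be the real space of linear forms spanned by $x_i$ and the partial derivatives of $f_i$ of order $d-1$. If a vector $\xi$ is annihilated by $V_i$, then $\partial_\xi f_i=0$. Hence $f_i$ is a form in the elements of $V_i$. Define
$$\V(\A)=\{M\in\mathbb R^{n\times n}:(Mx)_i\in V_i\text{ for all }i\}.$$
The rows of a member of $\V(\A)$ can be chosen independently. By the chain rule,
\begin{equation}\label{vc}
\V(C*\A)=\{C\circ M:M\in\V(\A)\},
\end{equation}
where $\circ$ is the entrywise product. If $\A$ is full, then $\V(\A)$ contains a positive matrix: take as row $i$ the form $\sum_{j\ne i}\partial_j^{d-1}f_i$ plus a large multiple of $x_i$.

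In the next two lemmas, $\A$ is full and $\B\sim\A$ has the same order. By Lemma \ref{lem:sub}(c), $\B$ and all its principal subtensors are weakly irreducible. We work in the field $K$ of Lemma \ref{lem:bir}.

\begin{Lemma}\label{lem:bd}
The tensor $\B$ is full. For each $j$, the hyperplanes $x_j=0$ and $y_j=0$ of the two projective spaces define the same divisor of $K$.
\end{Lemma}
\begin{proof}
Let $\nu\in\mathbb Q^n$ be nonzero, with $\min_i\nu_i=0$ and $\langle\nu,L_\B\rangle\subseteq\ZZ$. Let $v$ be the monomial valuation with $v(y^\alpha)=\langle\nu,\alpha\rangle$. It is a positive integer multiple of a divisor at which $\omega_\B$, and hence $\omega_\A$, has a pole. By Lemma \ref{lem:res}, $v$ is also monomial in $x$. Since $L_\A=L$, its weight is a vector $\mu\in\ZZ^n$, which we normalize by $\min_i\mu_i=0$. As $f_i^\A$ contains every $x_k^d$ with $k\ne i$,
\begin{equation}\label{pole}
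\max\{0,-v(g_i)\}=d\mu_i\quad\text{for all }i.
\end{equation}

First take $\nu_k=0$ and $\nu_i=1$ for $i\ne k$. For $i\ne k$, $-v(g_i)$ is then the degree of $f_i^\B$ in $y_k$. This is at most $d$, and it is positive because $\B[\{i,k\}]$ is weakly irreducible. By (\ref{pole}) it equals $d$, so $B_{ik\cdots k}>0$.

Now (\ref{pole}) also holds for $\B$, with $\nu$ in place of $\mu$. Thus $\nu=\mu$ for every $\nu$ as above. In particular each such $\nu$ is integral, which gives $L_\B=L$. Taking for $\nu$ the $j$th unit vector gives the last assertion.
\end{proof}

\begin{Lemma}\label{lem:key}
For each $\ell\in V_i$ there is a unique complex linear form $\ell'$ such that $\ell(x)/x_i=\ell'(y)/y_i$ in $K$.
\end{Lemma}
\begin{proof}
By Lemma \ref{lem:bd}, $\ell/x_i$ has at most a simple pole along $y_i=0$ and no pole along the other hyperplanes $y_j=0$. It therefore suffices to prove $v(\ell/x_i)\ge0$ when $v$ is the order along an irreducible hypersurface of $\TT_\B$. For such a divisor, $v(\omega_\A)=0$ and $v(g_j)\ge0$ for all $j$.

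Choose $k$ with $v(x_j/x_k)\ge0$ for all $j$, and dehomogenize by $x_k=1$. Put $\mu_j=v(x_j)$, $S=\{j:\mu_j>0\}$ and $T=[n]\setminus(S\cup\{k\})$. If $i\notin S$ there is nothing to prove, so let $i\in S$. For each $j\in S$, write
$$f_j=\sum_\alpha h_{j,\alpha}(x_T)\,x_S^\alpha,\qquad \deg h_{j,\alpha}\le d-|\alpha|.$$
We have $h_{j,0}\ne0$ because $A_{jk\cdots k}>0$. Also $v(f_j)\ge d\mu_j>0$, so $v(h_{j,0})>0$. Thus the prime ideal $\mathfrak p=\{h\in\CC[x_T]:v(h)>0\}$ is nonzero.

Let $q$ be a nonzero element of $\mathfrak p$ of least degree. It is not constant, so $\partial_lq\ne0$ for some $l\in T$. By minimality, $v(\partial_lq)=0$. The form
$$\dlog q\wedge\bigwedge_{j\ne k,l}\dlog x_j=\pm\frac{x_l\,\partial_lq}{q}\,\omega_\A$$
therefore has order $-v(q)$. By Lemma \ref{lem:res}, $v(q)=1$, and $v$ is monomial in $q$ and the $x_j$ with $j\ne k,l$.

Let $\Gamma$ be the group of Laurent monomials in $q$ and $x_S$ of value zero. By monomiality, the residues $\bar x_j$, $j\in T\setminus\{l\}$, together with the residues of a basis of $\Gamma$, are algebraically independent. This has two consequences. First, $\mathfrak p$ has height one, so $\mathfrak p=(q)$. Second, since $q(\bar x_T)=0$ makes $\bar x_l$ algebraic over the other $\bar x_j$, $j\in T$, the residues of distinct elements of $\Gamma$ are linearly independent over $\CC(\bar x_T)$. Write each $h_{j,\alpha}$ as a power of $q$ times a polynomial of value zero. The terms of least value in $f_j$ then cannot cancel, and so
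\begin{equation}\label{val}
d\mu_j\le v(f_j)=\min_\alpha\big(\ord_qh_{j,\alpha}+\langle\mu_S,\alpha\rangle\big),\qquad j\in S.
\end{equation}

The term $\alpha=0$ gives $d\mu_j\le\ord_qh_{j,0}\le d/\deg q$. Hence $\deg q=1$ and $\mu_j=1$ for all $j\in S$. Now (\ref{val}) gives $\ord_qh_{i,\alpha}\ge d-|\alpha|$, so $h_{i,\alpha}$ is a constant multiple of $q^{d-|\alpha|}$. After homogenizing $q$, we see that $f_i$ is a form of degree $d$ in $x_S$ and the linear form $q$. Consequently $\ell$ is a linear combination of $x_S$ and $q$, and $v(\ell)\ge1=v(x_i)$.
\end{proof}

\begin{Theorem}\label{thm:lin}
Let $\A$ be full, and let $\B\sim\A$ have the same order. Then there is a positive matrix $C$ such that $\B=C*\A$, and such that $C\circ M$ and $M$ have the same principal minors for every $M\in\V(\A)$.
\end{Theorem}
\begin{proof}
Applying Lemma \ref{lem:key} to each row of $M\in\V(\A)$ gives a matrix $M'$ with $(Mx)_i/x_i=(M'y)_i/y_i$ for all $i$. These functions lie in $R_\A\cap R_\B$. By Lemma \ref{lem:bir}(c) and (\ref{mmt}), $M$ and $M'$ have the same principal minors. In particular,
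\begin{equation}\label{two}
M'_{ii}=M_{ii},\qquad M'_{ij}M'_{ji}=M_{ij}M_{ji}.
\end{equation}

Fix a positive $M\in\V(\A)$. By Lemma \ref{lem:bir}(a), $M'y>0$ for a dense set of positive vectors $y$. So $M'$ is real and nonnegative, and it is positive by (\ref{two}). Put $c_{ij}=M'_{ij}/M_{ij}$, so that $c_{ij}c_{ji}=1$. Replacing row $i$ of $M$ by any $\ell\in V_i$ and using (\ref{two}) again, we find
$$\ell'(y)=\ell(c_{i1}y_1,\ldots,c_{in}y_n).$$
Hence $N'=C\circ N$ for every $N\in\V(\A)$. Finally, write $f_i^\A=G(\ell_1,\ldots,\ell_r)$ with $G$ a form of degree $d$ and $\ell_j\in V_i$. Then
$$f_i^\B(y)=y_i^dg_i=G(\ell_1'(y),\ldots,\ell_r'(y))=f_i^\A(c_{i1}y_1,\ldots,c_{in}y_n),$$
as required.
\end{proof}

\section{Classification of $\lambda$-equivalent full tensors}

It remains to analyze the matrices in Theorem \ref{thm:lin}. Say that a nonempty proper set of indices $X$ \emph{splits} a matrix $M$ if the submatrices $M[X,X^c]$ and $M[X^c,X]$ both have rank at most one. We use the following result of Loewy \cite[Theorem 1]{loewy}.

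\begin{Theorem}\label{thm:loewy}
Let $M$ be an irreducible $n\times n$ matrix, $n\ge4$, which is not split by any $X$ with $2\le|X|\le n-2$. Every matrix with the same principal minors as $M$ equals $D^{-1}MD$ or $D^{-1}M^TD$ for some invertible diagonal matrix $D$.
\end{Theorem}

In the next two lemmas, $M$ and $M'$ are positive matrices with the same principal minors. Write $M(ijk)=M_{ij}M_{jk}M_{ki}$ for distinct $i,j,k$. The minors of order at most three determine the sum and the product of $M(ijk)$ and $M(ikj)$. So $M'(ijk)$ is one of these two numbers. If they are different, call the triple $ijk$ \emph{kept} when $M'(ijk)=M(ijk)$, and \emph{reversed} otherwise. If they are equal, the triple is neither kept nor reversed.

To \emph{normalize} $M$ at an index $p$, divide row $i$ by $M_{ip}$ and column $i$ by $M_{pi}$, for each $i\ne p$. Normalizing both matrices preserves the equality of their principal minors, by (\ref{two}). It also preserves the types of triples and the ranks of submatrices. Afterwards the off-diagonal entries in row and column $p$ are $1$, and $M(pij)=M_{ij}$. So $M'$ arises from $M$ by exchanging $M_{ij}$ and $M_{ji}$ for the reversed triples $pij$.

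\begin{Lemma}\label{lem:four}
If a set $J$ of four indices contains both a kept and a reversed triple, then it contains exactly two of each. The pair common to the two reversed triples splits $M[J]$.
\end{Lemma}
\begin{proof}
The ratios $\theta_{ijk}=M'(ijk)/M(ijk)$ satisfy $\theta_{ijk}=\theta_{pij}\theta_{pjk}\theta_{pki}$. So $J$ cannot contain exactly one reversed triple. Replacing $M'$ by its transpose gives the same for kept triples. Hence we may write $J=\{p,i,j,k\}$ with $pij$, $kij$ reversed and $pik$, $pjk$ kept. After normalizing at $p$, $M'[J]$ differs from $M[J]$ only by the exchange of $M_{ij}\ne M_{ji}$. Comparing the minors on $\{i,j,k\}$ and on $J$, and dividing by $M_{ij}-M_{ji}$, gives
$$M_{jk}M_{ki}=M_{ik}M_{kj},\qquad M_{jk}+M_{ki}=M_{ik}+M_{kj}.$$
Since $pik$ is kept, $M_{ki}\ne M_{ik}$. Therefore $M_{ki}=M_{kj}$ and $M_{jk}=M_{ik}$, so $\{i,j\}$ splits $M[J]$.
\end{proof}

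Given a partition of $[n]$, call a pair $(i,j)$ \emph{transversal} if $1,i,j$ lie in three different blocks.

\begin{Lemma}\label{lem:mat}
Suppose that some triple containing $1$ is reversed. Then there is a partition of $[n]$ into at least three blocks such that

{\rm(a)} every block splits $M$;

{\rm(b)} $M'(1ij)=M(1ji)$ for every transversal pair;

{\rm(c)} $M'(1ij)\ne M(1ij)$ for some transversal pair.
\end{Lemma}
\begin{proof}
Normalize at $1$, and put $\Omega=\{2,\ldots,n\}$ and $\sigma(i,j)=(M_{ij},M_{ji})$. Call a nonempty $X\subseteq\Omega$ a \emph{module} of $M$ if, for each $k\in\Omega\setminus X$, $\sigma(i,k)$ does not depend on $i\in X$. This means precisely that $X$ splits $M$. We prove the following claim.

\smallskip
\emph{If $M\ne M'$, but $M[X]=M'[X]$ for every module $X\ne\Omega$ of $M$, then $\Omega$ has a partition into at least two modules of $M$ such that $M'_{ij}=M_{ji}$ whenever $i,j$ lie in different parts.}
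\smallskip

The claim implies the lemma. Take a minimal module $U$ of $M$ with $M[U]\ne M'[U]$, and apply the claim to the submatrices on $U\cup\{1\}$. Modules of $M[U\cup\{1\}]$ are modules of $M$. So the resulting parts, together with $[n]\setminus U$, satisfy (a) and (b), and (c) follows from the minimality of $U$.

We prove the claim by induction on $|\Omega|$. Suppose first that there is no module $X$ with $1<|X|<|\Omega|$. Then $M'=M^T$. This is clear for $n=3$, and for $n\ge4$ it follows from Theorem \ref{thm:loewy}, since normalization forces $D$ to be scalar. The partition into singletons then works.

Otherwise let $X$ be a minimal module with $1<|X|<|\Omega|$. For $i\in X$, put $\Omega_i=(\Omega\setminus X)\cup\{i\}$. For $U\subseteq\Omega_i$, let $U^+=U\cup X$ if $i\in U$, and $U^+=U$ if not. If $U\ne\Omega_i$ is a module of $M[\Omega_i\cup\{1\}]$, then $U^+\ne\Omega$ is a module of $M$. So the induction hypothesis applies to $\Omega_i$ whenever $M[\Omega_i]\ne M'[\Omega_i]$. If $X$ is also a module of $M'$, these submatrices do differ, and replacing each part $U$ by $U^+$ gives the required partition.

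It remains to exclude the case that $X$ is not a module of $M'$. In that case there is $k\in\Omega\setminus X$ such that $X$ is the union of two nonempty sets
$$X'=\{i\in X:1ik\text{ is kept}\},\qquad X''=\{j\in X:1jk\text{ is reversed}\}.$$
For $i\in X'$ and $j\in X''$, the triple $1ij$ is not reversed, because $M[X]=M'[X]$. Lemma \ref{lem:four} on $\{1,i,j,k\}$ gives $\sigma(i,j)=\sigma(i,k)$, which does not depend on $i$ or $j$. So $X'$ and $X''$ are modules of $M$. By minimality, $X'=\{i\}$ and $X''=\{j\}$.

If $M[\Omega_i]\ne M'[\Omega_i]$, induction gives a partition of $\Omega_i$. Since $1ik$ is kept, $i$ and $k$ lie in the same part $U$. Then $U^+\ne\Omega$ is a module containing $j$ and $k$, on which $M$ and $M'$ differ. This contradicts the hypothesis.

Hence $M$ and $M'$ differ exactly at the pairs $\{j,l\}$ with $l$ in some nonempty set $Z\subseteq\Omega\setminus X$. Let $l\in Z$. Since $\sigma(i,l)=\sigma(j,l)$, the triple $1il$ is kept, and as above $\sigma(i,j)=\sigma(i,l)$. For $p\in\Omega\setminus(X\cup Z)$, the triples $pjl$ and $ijl$ are reversed. The triple $pij$ is kept, because its entries are unchanged and $M(pij)/M(pji)=M_{ij}/M_{ji}\ne1$. By Lemma \ref{lem:four}, $\{j,l\}$ splits $M[\{p,i,j,l\}]$. Together with $\sigma(i,j)=\sigma(i,l)$, this gives $\sigma(p,j)=\sigma(p,l)$. Thus $Z\cup\{j\}\ne\Omega$ is a module of $M$ on which the matrices differ, again a contradiction.
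\end{proof}

\begin{Theorem}\label{thm:main}
Let $\A$ be a full tensor, and let $\B$ be any essentially nonnegative tensor of the same order and dimension, both symmetric in all indices but the first. The following are equivalent.

{\rm(i)} $\lambda(\A+\D)=\lambda(\B+\D)$ for every real diagonal tensor $\D$.

{\rm(ii)} $\B=C*\A$ for a positive matrix $C$ such that $C\circ M$ and $M$ have the same principal minors for all $M\in\V(\A)$.

{\rm(iii)} $\B$ is diagonally similar to a tensor obtained from $\A$ by at most $\binom{n-1}2$ block transpositions.
\end{Theorem}
\begin{proof}
Proposition \ref{prop:bt} shows that (iii) implies (i), and Theorem \ref{thm:lin} that (i) implies (ii). By (\ref{vc}), condition (ii) is an equivalence relation on full tensors.

Assume (ii). Then $c_{ij}c_{ji}=1$ for all $i,j$. Put $\gamma_{ij}=c_{1i}c_{ij}c_{j1}$, and count the unordered pairs in $\{2,\ldots,n\}$ with $\gamma_{ij}\ne1$. If there are none, then $c_{ij}=c_{1j}/c_{1i}$, and $\B$ is diagonally similar to $\A$. Otherwise we find a block transposition that lowers the count.

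Apply Lemma \ref{lem:mat} to $M$ and $M'=C\circ M$ for each positive $M\in\V(\A)$. For a fixed partition, (a) and (b) are polynomial equations in $M$. Condition (c) says that $\gamma_{ij}\ne1$ for some transversal pair, and does not involve $M$. The positive matrices form a nonempty open subset of the vector space $\V(\A)$, which finitely many proper algebraic subsets cannot cover. So there is one partition $X_1,\ldots,X_s$ satisfying (c) for which (a) and (b) hold for \emph{all} $M\in\V(\A)$. Here (b) reads
\begin{equation}\label{rev}
\gamma_{ij}\,M(1ij)=M(1ji)\quad\text{for all transversal }(i,j).
\end{equation}

Fix a positive $M\in\V(\A)$. By (a), there are positive numbers $\xi_i$, $\beta_j$, $Q_{ab}$ with
$$M_{ij}=\xi_iQ_{ab}\beta_j\qquad(i\in X_a,\ j\in X_b,\ a\ne b).$$
Let $i\in X_a$ and $\ell=\sum_j\ell_jx_j\in V_i$. We show that $r_j=\ell_j/M_{ij}$ is constant for $j\notin X_a$. Replace row $i$ of $M$ by $\ell$; the new matrix again satisfies (a) and (\ref{rev}). If $|X_a|\ge2$, the assertion follows from (a) for $X_a$. Suppose $X_a=\{i\}$. Since $s\ge3$, (a) for $X_b$ shows that $r$ is constant on each block $X_b$, $b\ne a$. If $i\ne1$, then (\ref{rev}) gives $r_j=r_1$ for every transversal pair $(i,j)$. If $i=1$, it gives $r_j=r_l$ for every transversal pair $(j,l)$. In both cases $r$ is constant.

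Put $w_b=\sum_{j\in X_b}\beta_jx_j$. We have shown that, for $i\in X_a$, the space $V_i$ lies in the span of $x_{X_a}$ and $\sum_{b\ne a}Q_{ab}w_b$. So these data form a block structure of $\A$. Let $\widetilde\A=\widetilde C*\A$ be its block transpose, and put $\tilde\gamma_{ij}=\tilde c_{1i}\tilde c_{ij}\tilde c_{j1}$. By (\ref{ctilde}) and (\ref{rev}),
$$\tilde\gamma_{ij}=M(1ji)/M(1ij)=\gamma_{ij}\quad\text{for transversal }(i,j),$$
and $\tilde\gamma_{ij}=1$ for all other pairs. Since $\widetilde\A\sim\A$, the pair $\A,\widetilde\A$ satisfies (ii). Hence so does the pair $\widetilde\A,\B$, with $\gamma_{ij}$ replaced by $\gamma_{ij}/\tilde\gamma_{ij}$. By (c), the count has decreased. It was at most $\binom{n-1}2$, and (iii) follows by induction.
\end{proof}

Call $\A$ \emph{rigid} if every $\B\sim\A$ of the same order is diagonally similar to $\A$. Note that the products $A_{ij\cdots j}A_{jl\cdots l}A_{li\cdots i}$ are invariant under diagonal similarity.

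\begin{Corollary}\label{cor:rigid}
A full tensor is rigid if and only if each of its block structures satisfies
\begin{equation}\label{kol}
Q_{ab}Q_{bc}Q_{ca}=Q_{ac}Q_{cb}Q_{ba}\quad\text{for all distinct }a,b,c.
\end{equation}
In particular, a full tensor is rigid if it is symmetric, or if $\dim V_i=n$ for one index $i$. For $m=3$, the latter holds as soon as one slice $(A_{ijk})_{j,k}$ is nonsingular.
\end{Corollary}
\begin{proof}
If (\ref{kol}) fails, the block transposition changes one of the invariant products. If $\A$ is not rigid, the proof of Theorem \ref{thm:main} gives a block structure with some $\tilde\gamma_{ij}\ne1$, and this violates (\ref{kol}).

A block structure forces $\dim V_i\le|X_a|+1\le n-1$ for $i\in X_a$. So there is none if some $V_i$ has dimension $n$. Now let $\A$ be symmetric, so that $\partial_jf_i=\partial_if_j$, and this is nonzero for $i\ne j$. For $i\in X_a$, $j\in X_b$ and $l\in X_c$ in different blocks,
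$$\frac{\partial_jf_i}{\partial_lf_i}=\frac{Q_{ab}\,\partial_jw_b}{Q_{ac}\,\partial_lw_c}.$$
Multiplying the three cyclic versions of this identity gives (\ref{kol}).
\end{proof}

\begin{Corollary}\label{cor:count}
If $\A$ is full, the tensors of the same order that are $\lambda$-equivalent to $\A$ form at most $(n-1)!$ diagonal similarity classes.
\end{Corollary}
\begin{proof}
Fix a positive $M\in\V(\A)$. The normalization of $C\circ M$ at $1$ determines the numbers $\gamma_{ij}$, and hence the class of $C*\A$. So it suffices to show that at most $(n-1)!$ positive matrices normalized at $1$ have given principal minors. This is clear for $n=2$. By induction, it is enough to show that at most $n-1$ of them share a given submatrix on $[n-1]$.

Such a matrix $N$ is determined by the set $E(N)=\{l:2\le l<n,\ N_{ln}>N_{nl}\}$. Suppose that the sets $E(N)$ meet some pair $\{i,j\}$ in all four possible ways. Then $N_{in}$ takes two different values. For each of them there are two matrices that have this value and differ at $\{j,n\}$. For these two matrices, $1in$ is kept, $1jn$ is reversed, and $1ij$ is not reversed. Lemma \ref{lem:four} gives $N_{in}=N_{ij}$ for both values, which is impossible because $N_{ij}$ is fixed. By Sauer's lemma \cite{sauer}, a family of subsets of an $r$-element set that meets no pair in all four ways has at most $r+1$ members. Here $r=n-2$.
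\end{proof}

The following examples illustrate the results and their limits.

\begin{Example}\rm
The tensor of \cite[Example 5.1]{zql} has $m=n=3$ and positive off-diagonal entries. Its form $f_1$ restricts on $x_1=0$ to $0.78x_2^2+8.46x_2x_3+6.91x_3^2$, which is nondegenerate. So $\dim V_1=3$, and the tensor, symmetrized in its last two indices, is rigid.
\end{Example}

\begin{Example}\rm
Let $z=x_1+x_2+x_3+x_4$, and define positive tensors of order three by
\begin{align*}
f^\A&=\big((z+x_3)^2+x_2^2,\ (z+x_3)^2+x_1^2,\ z^2,\ z^2\big),\\
f^\B&=\big(z^2+x_2^2,\ z^2+x_1^2,\ (z+x_1+x_2)^2,\ z^2\big).
\end{align*}
They are block transposes of each other, with blocks $\{1,2\},\{3\},\{4\}$, with $Q_{12}=2$, and with all other $Q_{ab}=1$. So $\A\sim\B$. They are not diagonally similar, since $A_{133}A_{344}A_{411}=4$ and $B_{133}B_{344}B_{411}=1$.
\end{Example}

\begin{Example}\rm
The bound in Corollary \ref{cor:count} is attained for all $m,n\ge2$. This is trivial for $n=2$, so let $n\ge3$. For a linear order $\prec$ on $[n]$, define a positive tensor by
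$$f_i=\Big(\sum_jx_j+\sum_{j\succ i}x_j\Big)^{m-1}.$$
Exchanging two adjacent elements $i\prec j$ is a block transposition with blocks $\{i\}$, $\{j\}$ and the rest. So all these tensors are $\lambda$-equivalent. The product $A_{ij\cdots j}A_{jl\cdots l}A_{li\cdots i}$ is $4^{m-1}$ if $(i,j,l)$ is cyclically increasing, and $2^{m-1}$ otherwise. Hence the $(n-1)!$ cyclic orders give different classes.
\end{Example}

\begin{Example}\label{ex:hyp}\rm
Neither condition in the definition of a full tensor can be dropped from Theorem \ref{thm:main}. The tensors with forms
$$(2x_2^2+x_3^2,\ x_1^2+x_3^2,\ x_1^2+x_2^2),\qquad(x_2^2+x_3^2,\ 2x_1^2+x_3^2,\ x_1^2+x_2^2)$$
satisfy the first condition. They are $\lambda$-equivalent, being transposed matrices in the variables $x_i^2$. But they are not diagonally similar, and they have no block structure because $\dim V_3=3$.

The weakly irreducible tensor with forms $(x_1x_2,\,x_2x_3,\,x_3x_1)$ satisfies the second condition. By Theorem \ref{thm:ct} it is $\lambda$-equivalent to $(x_2x_3,\,x_1x_3,\,x_1x_2)$, since for both tensors $\kappa(k)$ is $1$ if $k_1=k_2=k_3$ and $0$ otherwise. The two have different zero patterns, so (ii) and (iii) fail.
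\end{Example}

\section{Conclusions}

For every essentially nonnegative tensor, the convex function $\D\mapsto\lambda(\A+\D)$ carries exactly the same information as the MacMahon coefficients. For a full tensor, and in particular for a positive one, it determines the tensor among those of its order up to diagonal similarity and block transpositions, which leaves at most $(n-1)!$ classes. We have not found a list of operations that generates $\lambda$-equivalence for tensors that are not full. Example \ref{ex:hyp} shows that more operations are needed there. For weakly positive tensors, it would be natural to allow the $w_a$ to be forms of a common higher degree; we do not know whether this suffices.

\begin{thebibliography}{99}
\bibitem{acgk} M. Akhtar, T. Coates, S. Galkin and A. M. Kasprzyk, Minkowski polynomials and mutations, SIGMA 8 (2012), 094.
\bibitem{aa} A. Al Ahmadieh, The fiber of the principal minor map, arXiv:2309.00806.
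\bibitem{cggr} A. Chatterjee, S. Ghosh, R. Gurjar and R. Raj, Characterizing and testing principal minor equivalence of matrices, arXiv:2410.01961.
\bibitem{cohen} J. E. Cohen, Convexity of the dominant eigenvalue of an essentially nonnegative matrix, Proc. Amer. Math. Soc. 81 (1981), 657--658.
\bibitem{ddz} J.-F. Delmas, D. Dronnier and P.-A. Zitt, Transformations preserving the effective spectral radius of a matrix, arXiv:2406.12857.
\bibitem{es} G. M. Engel and H. Schneider, Matrices diagonally similar to a symmetric matrix, Linear Algebra Appl. 29 (1980), 131--138.
\bibitem{fhb} Y.-Z. Fan, T. Huang and Y.-H. Bao, The dimension of eigenvariety of nonnegative tensors associated with spectral radius, arXiv:1710.04079.
\bibitem{fg} S. Friedland and S. Gaubert, Spectral inequalities for nonnegative tensors and their tropical analogues, arXiv:1804.00204.
\bibitem{ggtv} F. Galuppi, F. Gesmundo, E. T. Turatti and L. Venturello, Characteristic polynomials and eigenvalues of tensors, arXiv:2308.10957.
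\bibitem{ghk} M. Gross, P. Hacking and S. Keel, Birational geometry of cluster algebras, Algebr. Geom. 2 (2015), 137--175.
\bibitem{hl} D. J. Hartfiel and R. Loewy, On matrices having equal corresponding principal minors, Linear Algebra Appl. 58 (1984), 147--167.
\bibitem{hhq} S. Hu, Z.-H. Huang and L. Qi, Finding the spectral radius of a nonnegative tensor, arXiv:1111.2138.
\bibitem{loewy} R. Loewy, Principal minors and diagonal similarity of matrices, Linear Algebra Appl. 78 (1986), 23--64.
\bibitem{mac} P. A. MacMahon, Combinatory Analysis, Vol. I, Cambridge University Press, 1915.
\bibitem{ksb} M. Rajesh Kannan, N. Shaked-Monderer and A. Berman, On weakly irreducible nonnegative tensors and interval hull of some classes of tensors, arXiv:1409.3003.
\bibitem{sauer} N. Sauer, On the density of families of sets, J. Combin. Theory Ser. A 13 (1972), 145--147.
\bibitem{zql} L. Zhang, L. Qi and Z. Luo, The dominant eigenvalue of an essentially nonnegative tensor, arXiv:1110.6261.
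\bibitem{zqx} L. Zhang, L. Qi and Y. Xu, Linear convergence of the LZI algorithm for weakly positive tensors, J. Comput. Math. 30 (2012), 24--33.
\end{thebibliography}
\end{document}
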